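# Is Rank the Price of Locality? A Sharp Three-Quarters Law for Forward-Forward and Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Liu and Chen attribute part of the gap between the Forward-Forward Algorithm (FFA) and backpropagation (BP) to *effective learning capacity* (ELC), the excess effective rank of the error signals summed over layers. For a scaled residual network of depth $L$, they report $\mathrm{ELC(BP)}=\Omega(L)$ under Jacobian concentration and $\mathrm{ELC(FFA)}=O(1)$ under kernel contraction. We determine how far both bounds can be taken in the same architecture.

For BP we remove the concentration assumption and compute the worst case exactly. It is asymptotic to $Lr^{3/4}/(3\bar\rho)$, where $r$ is the effective rank of the output errors and $\bar\rho$ bounds the branch Jacobians. For FFA we prove a lower bound asymptotic to $Lr^{3/4}/3$ at *all* weights, where $r$ is now the effective rank of the inputs. The constant is sharp, and Gaussian initialization attains the order. Finally, we reverse the separation. On a binary task, BP reaches arbitrarily small training loss while its ELC stays below $1/2$, whereas the ELC of FFA grows linearly with depth.

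## 1 Introduction

FFA [2] trains every layer on its own loss, and it usually trails BP in accuracy. Wu, Liu and Chen [1] propose a geometric explanation: local error signals collapse onto one direction as depth grows, while the chain rule keeps those of BP diverse. Both halves of this explanation are conditional. The BP half assumes that all samples have nearly the same Jacobian, and [1] leaves the relaxation of that assumption open. The FFA half assumes that the representation kernel contracts exponentially. We study the same quantities without either assumption.

We use the scaled ResNet of [1]. For inputs $h_i^{(0)}=x_i\in\mathbb R^d$, $i\in[N]$,

$$
h_i^{(\ell)}=h_i^{(\ell-1)}+\frac1L\,\phi\big(\mathrm{LN}(W^{(\ell)}h_i^{(\ell-1)})\big),
\qquad
\mathrm{LN}(z)=\frac{Pz}{\sqrt{\|Pz\|^2/d+\varepsilon}}. \tag{1}
$$

Here $\phi$ is ReLU with $\phi'(0)=0$, $P=I-\mathbf 1\mathbf 1^\top/d$, and $\varepsilon>0$.

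An algorithm assigns an *error signal* $\delta_i^{(\ell)}\in\mathbb R^d$ to each sample and layer. For BP it is the gradient of the sample's output loss with respect to $h_i^{(\ell)}$. For FFA it is the gradient with respect to $h_i^{(\ell)}$ of the local loss

$$
-\log\sigma\big(y_i(G(h_i^{(\ell)})-\theta^{(\ell)})\big). \tag{2}
$$

In (2), $\sigma$ is the sigmoid, $y_i=\pm1$ marks positive and negative samples, $G$ is the goodness, and $\theta^{(\ell)}$ is a threshold. Following [1], set

$$
\Gamma^{(\ell)}=\frac1N\sum_i\delta_i^{(\ell)}\delta_i^{(\ell)\top},\qquad
\operatorname{erank}\Gamma=\frac{(\operatorname{tr}\Gamma)^2}{\operatorname{tr}(\Gamma^2)},\qquad
\mathrm{ELC}=\sum_{\ell=1}^L\big(\operatorname{erank}\Gamma^{(\ell)}-1\big).
$$

### 1.1 Main Results

> **Q)** *How much error-signal diversity can a scaled ResNet lose, and does BP lose less than FFA?*

**R1) BP: the exact worst case.** Assuming only bounded branch Jacobians, we find the infimum of $\mathrm{ELC(BP)}$ for every $r$, $\bar\rho$ and $L>\bar\rho$ (Theorem 3.1). It is linear in $L$ whenever $r>1$, but it scales as $r^{3/4}$ instead of $r$. We also find how much concentration is needed to recover order $r$. For fixed $\bar\rho$, a Jacobian deviation $\tau_J=O(r^{-1/4})$ is necessary and sufficient in the worst case (Theorem 3.2). The proof in [1] needs $\tau_J$ of order at most $r^{-1/2}$.

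**R2) FFA: the same law, measured from the input.** On non-degenerate data, no choice of weights gives $\mathrm{ELC(FFA)}=o(L)$. For quadratic goodness the sharp bound is asymptotic to $Lr^{3/4}/3$ (Theorem 4.1). On well-spread data, the order $Lr^{3/4}$ is attained throughout a constant-radius ball around Gaussian initialization (Theorem 4.2).

**R3) The separation can point the other way.** We give a binary task with $N$ samples on which wide, randomly initialized networks satisfy

$$
\mathrm{ELC(BP)}<\tfrac12,\qquad \mathrm{ELC(FFA)}=\Omega(LN^{3/4})
$$

along a whole BP run that fits the labels. When BP is given FFA's own loss, its ELC near initialization is still smaller by a factor of order at least $N^{3/4}$ (Theorem 4.3).

### 1.2 Related Work

**Rank as an explanation for local learning.** The closest work is [1], which supplies the architecture, the definition of ELC and the questions studied here. Chen [3] documents the limits of FFA on real data. Boeshertz, Pascanu and Clopath [4] observe low-dimensional gradients under feedback alignment.

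**Rank collapse across depth.** Baker et al. [5] bound the algebraic rank of gradients from above. They note that, in linear networks, the rank of the output errors caps that of all backward signals. Scaling down residual branches is known to counter collapse at initialization [6, 7]. Everett [8] studies how skip connections preserve Jacobian rank at initialization, and identifies the coherent mean spike created by a one-matrix branch with an uncentered activation. That spike is the mechanism behind our Theorem 4.2. Our lower bounds hold for arbitrary weights and come with matching examples.

**Theoretical connections.** The reciprocal of $\operatorname{erank}\Gamma$ is the purity of the density matrix $\Gamma/\operatorname{tr}\Gamma$. Our basic inequality is an elementary relative of quantum speed limits [9], which have also been derived for purity [10]. The proof of Theorem 4.3 borrows Gaussian conditioning from [11, 12] and the lazy-training argument from [13, 14].

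## 2 Effective-Rank Fundamentals

Let $\|A\|_{S_p}$ be the $\ell_p$ norm of the singular values of $A$. For $A\neq0$ define

$$
q(A)=\frac{\|A\|_{S_4}}{\|A\|_F}=\operatorname{erank}(AA^\top)^{-1/4},
\qquad \alpha(A)=\arcsin q(A).
$$

We call $\alpha(A)$ the *collapse angle*. It is small when the columns of $A$ are diverse, and it equals $\pi/2$ at rank one. Write $\angle(A,B)$ for the angle in the Frobenius inner product.

**Lemma 2.1 (Speed limit for collapse).** *For nonzero matrices $A,B$ of the same size,*

$$|\alpha(A)-\alpha(B)|\le\angle(A,B).$$

*In particular, if $\|B-A\|_F\le\kappa\|A\|_F$, then $q(B)\le q(A)+\kappa$. If also $\kappa<1$, then $\alpha(B)\le\alpha(A)+\arcsin\kappa$.*

The proof is in Appendix A.1. The lemma explains the exponent $3/4$. Each layer of (1) changes the signals by a relative amount $O(1/L)$, and halving an effective rank $r$ requires a change of order $r^{-1/4}$. About $Lr^{-1/4}$ layers must therefore have effective rank of order $r$. For BP these layers lie next to the output, and for FFA they lie next to the input.

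## 3 What the Chain Rule Guarantees: BP Without Concentration

Let $I+\widetilde J_i^{(\ell)}/L$ be the Jacobian of block $\ell$ at sample $i$. Then BP satisfies

$$
\delta_i^{(\ell-1)}=\big(I+\widetilde J_i^{(\ell)}/L\big)^\top\delta_i^{(\ell)}. \tag{3}
$$

Throughout this section $\Gamma^{(L)}\neq0$.

**Assumption 1 (Bounded branches).** $\|\widetilde J_i^{(\ell)}\|_{\rm op}\le\bar\rho$ for all $i,\ell$, where $0<\bar\rho<L$.

Define

$$
\alpha_r=\arcsin r^{-1/4},\qquad \omega=\arcsin(\bar\rho/L),\qquad
\Psi(\alpha)=\sin^{-4}\big(\min\{\alpha,\pi/2\}\big).
$$

**Theorem 3.1 (Exact worst case for BP).** *Let $r\ge1$.*

*(a) Under Assumption 1, if $\operatorname{erank}\Gamma^{(L)}\ge r$, then*

$$
\operatorname{erank}\Gamma^{(\ell)}\ge\Psi\big(\alpha_r+(L-\ell)\omega\big)\qquad\text{for all }\ell\in[L].
$$

*(b) For every $r$, $0<\bar\rho<L$ and $\xi>0$, some network (1), with a finite dataset and a linear softmax cross-entropy head, satisfies the hypotheses of (a) and is within $\xi$ of equality at every layer.*

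*Consequently, the infimum over all such networks and datasets is*

$$
\inf\mathrm{ELC(BP)}=\sum_{k=0}^{L-1}\big(\Psi(\alpha_r+k\omega)-1\big). \tag{4}
$$

The proof is in Appendix B.1. Formula (4) is a Riemann sum, and $\Psi(\alpha)=\alpha^{-4}+O(\alpha^{-2})$ near zero. Hence

$$
\lim_{L\to\infty}\frac{\inf\mathrm{ELC(BP)}}{L}
=\frac1{\bar\rho}\int_{\alpha_r}^{\alpha_r+\bar\rho}(\Psi(\alpha)-1)\,d\alpha
=\frac{r^{3/4}}{3\bar\rho}+O_{\bar\rho}(r^{1/4}).
$$

This slope is positive for every $r>1$. The bound of [1, Theorem 3.3(a)] is positive only when $r>e^{8\bar\rho}$.

Individual layers are less protected. In a deep network the guaranteed effective rank at layer one is about $\Psi(\alpha_r+\bar\rho)$, which stays bounded as $r\to\infty$. If $\bar\rho>\pi/2$ and $L$ is large, BP can turn any output effective rank into $1+\xi$.

We next restore the assumption of [1]. Let $J_i^{(L:\ell+1)}=\partial h_i^{(L)}/\partial h_i^{(\ell)}$.

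**Assumption 2 (Jacobian concentration).** For each $\ell$ there is a matrix $\bar J_\ell$, with singular values in $[e^{-\bar\rho},e^{\bar\rho}]$, such that $\|J_i^{(L:\ell+1)}-\bar J_\ell\|_{\rm op}\le\tau_J$ for all $i$.

**Theorem 3.2 (Sharp dependence on concentration).** *Let $r=\operatorname{erank}\Gamma^{(L)}$ and $m_\ell=\min\{\tau_J,\ \bar\rho(L-\ell)/L\}$.*

*(a) Under Assumptions 1 and 2,*

$$\operatorname{erank}\Gamma^{(\ell)}\ge e^{-8\bar\rho}\,(r^{-1/4}+m_\ell)^{-4}.$$

*(b) For every integer $r\ge1$, $0<\bar\rho<L$ and $\tau_J\in(0,1]$, some network (1), with a finite dataset and a cross-entropy head, has $\operatorname{erank}\Gamma^{(L)}=r$ and*

$$\operatorname{erank}\Gamma^{(\ell)}\le 6^4\,(r^{-1/4}+m_\ell)^{-4}\qquad\text{for all }\ell\in[L].$$

*This network satisfies both assumptions at every input in $\mathbb R^d$, with $\bar J_\ell=I$.*

The proof is in Appendix B.2. At $\tau_J=0$, part (a) is exactly the bound $e^{-8\bar\rho}r$ of [1, Theorem 3.2(b)]. That theorem is stated without a restriction on $\tau_J$, and part (b) shows that it fails for every fixed $\tau_J>0$ once $r$ is large. For small $\tau_J$, the appendix of [1] proves a bound of order $\min\{r,\tau_J^{-2}\}$. Away from the output, the correct order is $\min\{r,\tau_J^{-4}\}$.

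## 4 Why Capacity Does Not Favor BP: The Law for FFA and a Reversal

In this section $\|x_i\|=\sqrt d$ and both classes are nonempty. Unless stated otherwise, $G(h)=\beta\|h\|^2/d$ for some $\beta>0$. Let $X_\pm$ be the input matrices of the two classes. Define $r_0(\beta)=\max\{400,(16\beta)^4\}$ and

$$
c_\beta(r)=\int_0^1\Big(e^{-16\beta t}(r^{-1/4}+t)^{-4}-1\Big)_+dt .
$$

Then $c_\beta(r)>0$ for $r>1$. Substituting $t=r^{-1/4}t'$ and using dominated convergence gives $c_\beta(r)\sim r^{3/4}/3$ as $r\to\infty$ with $\beta$ fixed.

**Theorem 4.1 (FFA capacity at arbitrary weights).**

*(a) Suppose $\operatorname{erank}(X_\pm X_\pm^\top)\ge r$ for both classes. For all weights and thresholds,*

$$
\operatorname{erank}\Gamma^{(\ell),\rm FFA}\ge e^{-16\beta\ell/L}\big(r^{-1/4}+\ell/L\big)^{-4}.
$$

*Hence $\mathrm{ELC(FFA)}\ge c_\beta(r)L-r$. If $r\ge r_0(\beta)$ and $L\ge r^{1/4}$, then also $\mathrm{ELC(FFA)}\ge Lr^{3/4}/100$.*

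*(b) For every $r\ge2$ there are data as in (a) and weights such that $\mathrm{ELC(FFA)}\le L\big(r^{3/4}/3+O(r^{1/4})\big)$ for every $L$.*

*(c) Let $G$ be any $C^1$ goodness. Suppose each class contains two inputs with linearly independent goodness gradients. Then $\mathrm{ELC(FFA)}=\Omega(L)$, uniformly over weights and thresholds.*

The proof is in Appendix B.3. Since the weights are arbitrary, the lower bounds cover every optimizer, threshold schedule and training time.

The $O(1)$ bound of [1, Theorem 3.3(b)] is derived from a contraction envelope of the form $Ce^{-c\ell}$. On any fixed dataset as in part (c), the constants of that bound cannot be independent of $L$. The reason is that the first $\ell$ blocks of (1) move a representation by at most $\sqrt d\,\ell/L$, so collapse needs a constant fraction of the network.

A slower collapse does occur, and it does not require independent layers.

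**Theorem 4.2 (Matching bound near initialization).** *Let $d\ge2$, $\varepsilon\le1$ and $\mathbf 1^\top x_i=0$. Let the entries of all $W_0^{(\ell)}$ be independent $\mathcal N(0,1/d)$. With probability at least $1-3NLe^{-d/500}$, the following holds for all $\beta$, all thresholds, and all weights with $\max_\ell\|W^{(\ell)}-W_0^{(\ell)}\|_{\rm op}\le1/20$:*

$$
\operatorname{erank}\Gamma^{(\ell),\rm FFA}\le(CL/\ell)^4,\qquad
\mathrm{ELC(FFA)}\le\tfrac43\,CL\min\{N,d\}^{3/4},
$$

*where $C$ is an absolute constant.*

The proof is in Appendix B.4. Suppose $r$ is of order $\min\{N,d\}$, as it is for orthogonal inputs with balanced classes. For fixed $\beta$, the two theorems then determine the whole profile:

$$\operatorname{erank}\Gamma^{(\ell),\rm FFA}\asymp\min\{r,(L/\ell)^4\}.$$

We can now compare the two algorithms on one task.

**Theorem 4.3 (Reversal).** *Fix $\beta,\xi>0$, $0<\varepsilon\le1/100$, an even $N\ge2r_0(\beta)$, and $L\ge N^{1/4}$. Let $d\to\infty$ through powers of two. Take inputs $x_i\in\{\pm1\}^d$ orthogonal to each other and to $\mathbf 1$, with any balanced labels. Draw $W_0$ as in Theorem 4.2, and let*

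$$\mathcal B=\big\{W:\ \max_\ell\|W^{(\ell)}-W_0^{(\ell)}\|_{\rm op}\le d^{-1/8}\big\}.$$

*With probability tending to one, the following hold.*

*(a) $\mathrm{ELC(FFA)}\ge LN^{3/4}/200$ at all weights.*

*(b) If BP uses the loss (2) at layer $L$, then $\mathrm{ELC(BP)}\le200L$ throughout $\mathcal B$.*

*(c) Suppose BP uses $\mathcal L=-\frac1N\sum_i\log\sigma(y_ia^\top h_i^{(L)})$, with an independent frozen head $a\sim\mathcal N(0,I/d)$. Then $\mathrm{ELC(BP)}<1/2$ throughout $\mathcal B$. Moreover, $\lceil d^{1/4}\rceil$ gradient steps of size $1/(4NL^2d)$ from $W_0$ stay in $\mathcal B$ and end with $\mathcal L\le\xi$.*

The proof is in Appendix B.5. In (c) the head is frozen, so all learning passes through signals whose total capacity is below $1/2$. The output errors there have rank one, and the content of the bound is that $L$ sample-dependent Jacobians add almost nothing to this. Part (b) compares the algorithms at the same weights and with the same loss.

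## 5 Conclusions and Limitations

In the scaled ResNet, BP and FFA obey the same sharp law. Each inherits an effective rank $r$ from one end of the network, and each is guaranteed a capacity of order $Lr^{3/4}$ and no more. Which has the larger ELC depends on the data and the loss, so locality alone does not determine the ordering.

**Limitation.** Our results concern architecture (1). They do not contradict the low ranks that [1] measures in other architectures, and they do not address its optimization floor. The examples in Section 3 are constructed, and we do not show that training reaches them. The one in Theorem 3.1(b) uses large weights and bounds the Jacobians only on the data. Theorem 4.3 is asymptotic in width, with $\beta$ fixed, and its training run is lazy.

---

# Supplementary Material

## A Useful Lemmas and Their Proofs

### A.1 Proof of Lemma 2.1 (Speed limit for collapse)

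For the first claim, normalize $\|A\|_F=\|B\|_F=1$. Put $Y=BB^\top B/\|B\|_{S_4}^3$. Then $\|Y\|_{S_{4/3}}=1$, so $\|Y\|_F\le1$. Also $\langle Y,B\rangle=q(B)$, and Hölder's inequality for Schatten norms gives $\langle Y,A\rangle\le q(A)$.

Append one coordinate to $Y$ to make a unit vector $\widehat Y$, and append a zero to each of $A$ and $B$. The triangle inequality on the sphere gives

$$
\frac\pi2-\alpha(A)\le\angle(\widehat Y,A)\le\angle(\widehat Y,B)+\angle(A,B)=\frac\pi2-\alpha(B)+\angle(A,B).
$$

Exchanging $A$ and $B$ proves the first claim.

Now let $\|B-A\|_F\le\kappa\|A\|_F$ with $\kappa<1$. Then $\langle A,B\rangle>0$, and $A$ is within $\kappa\|A\|_F$ of the line through $B$. Thus $\angle(A,B)\le\arcsin\kappa$. Subadditivity of $t\mapsto\sin\min\{t,\pi/2\}$ gives $q(B)\le q(A)+\kappa$. For $\kappa\ge1$ this last inequality is trivial. ∎

### A.2 Elementary facts

**Lemma A.1 (Effective rank).**

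*(i) For invertible $U,V$, we have $q(UAV)\le\operatorname{cond}(U)\operatorname{cond}(V)\,q(A)$.*

*(ii) For nonzero $\Gamma_1,\Gamma_2\succeq0$, we have $\operatorname{erank}(\Gamma_1+\Gamma_2)\ge\min_j\operatorname{erank}\Gamma_j$.*

*(iii) If a unit vector $u$ satisfies $|u^\top\delta_i|\ge\kappa\|\delta_i\|$ for all $i$, then $\operatorname{erank}\sum_i\delta_i\delta_i^\top\le\kappa^{-4}$.*

*(iv) If $u,e_1,\dots,e_N$ are orthonormal and $\delta_i=\cos\alpha\,e_i+\sin\alpha\,u$, then*

$$\Big(\operatorname{erank}\sum_i\delta_i\delta_i^\top\Big)^{-1}=\sin^4\alpha+\frac{1-\sin^4\alpha}{N}.$$

*Proof.* For (i), bound the numerator of $q$ using the largest singular values of $U,V$, and the denominator using the smallest. Part (ii) follows from the triangle inequality for $\|\cdot\|_F$ and additivity of the trace. For (iii), $\|\Gamma\|_F\ge u^\top\Gamma u\ge\kappa^2\operatorname{tr}\Gamma$. For (iv), the matrix $(\delta_i^\top\delta_j)$ has diagonal entries $1$ and off-diagonal entries $\sin^2\alpha$. ∎

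**Lemma A.2 (One block).** *Let $z=Wh$, $s=\sqrt{\|Pz\|^2/d+\varepsilon}$, $\hat z=\mathrm{LN}(z)$ and $D=\operatorname{diag}\phi'(\hat z)$. The branch Jacobian is $DMW$, where*

$$
M=\frac1s\Big(P-\frac{\hat z\hat z^\top}{d}\Big),\qquad
\|M\|_{\rm op}\le\frac1s\le\frac1{\sqrt\varepsilon},\qquad
Mz=\frac{\varepsilon}{s^2}\hat z .
$$

*Moreover, $\|h_i^{(\ell)}-x_i\|<\sqrt d\,\ell/L$ for all weights and all $\ell\ge1$.*

*Proof.* Differentiate $Pz/s$, and use $P\hat z=\hat z$ and $\|\hat z\|^2/d=1-\varepsilon/s^2<1$. The last claim follows from $\|\phi(\hat z)\|<\sqrt d$. ∎

## B Full Proofs

We write $A_\ell$ for the matrix with columns $\delta_i^{(\ell)}$, so that $q(A_\ell)^{-4}=\operatorname{erank}\Gamma^{(\ell)}$.

### B.1 Proof of Theorem 3.1 (Exact worst case for BP)

**Part (a).** By (3), $\|A_{\ell-1}-A_\ell\|_F\le(\bar\rho/L)\|A_\ell\|_F$. Lemma 2.1 gives $\alpha(A_{\ell-1})\le\alpha(A_\ell)+\omega$. Iterate from $\alpha(A_L)\le\alpha_r$.

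**Part (b).** We rotate every signal toward one shared direction at nearly the maximal speed. A single weight matrix must implement a different rotation for each sample. The rank-one term in the Jacobian of LN makes this possible.

**Step 1: Target rotations.** Choose $0<\alpha'<\alpha_r$ and $0<\omega'<\omega$, and put $\varphi_\ell=\min\{\pi/2,\alpha'+(L-\ell)\omega'\}$. Take $\alpha',\omega'$ so close to $\alpha_r,\omega$ that

$$\Psi(\varphi_\ell)<\Psi(\alpha_r+(L-\ell)\omega)+\xi\qquad\text{for all }\ell.$$

Choose $N$ so large that the family in Lemma A.1(iv), at angle $\alpha'$, has effective rank greater than $r$.

Let $d=2N+1$, and name the coordinate vectors $u,e_1,\dots,e_N,e_1',\dots,e_N'$. For layer $\ell$, put $\omega_\ell=\varphi_{\ell-1}-\varphi_\ell\in[0,\omega']$. Let $R_i$ rotate the plane $\operatorname{span}(e_i,u)$ by $\omega_\ell$, from $e_i$ toward $u$. Define $B_i=L(\cos\omega_\ell\,R_i-I)$ on this plane, and $B_i=0$ on its orthogonal complement.

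Then $\|B_i\|_{\rm op}=L\sin\omega_\ell<\bar\rho$, and $I+B_i/L$ acts on the plane as $\cos\omega_\ell\,R_i$. We will arrange $\widetilde J_i^{(\ell)}=B_i^\top+O(\zeta)$ for a parameter $\zeta\downarrow0$, with everything chosen so far held fixed.

**Step 2: Target forward pass.** Take $x_i=\sqrt d\,e_i'$. At every layer we prescribe the pre-activations

$$z_i=\zeta P(u+e_i-e_i')=\zeta(u+e_i-e_i'-\mathbf 1/d).$$

They are positive at the coordinates $u,e_i$ and strictly negative elsewhere. Hence $D_i=uu^\top+e_ie_i^\top$, all samples share the same $s$, and

$$
h_i^{(\ell)}=\sqrt d\,e_i'+c_\ell(u+e_i),\qquad c_\ell=O(\zeta). \tag{5}
$$

**Step 3: The $2N$ vectors $M_iu,\ M_ie_i$ are linearly independent.** Put $\lambda=\zeta^2(1-1/d)/(s^2d)$, which lies in $(0,1/4)$ for small $\zeta$. For $v\in\{u,e_i\}$, Lemma A.2 gives

$$sM_iv=P\big(v-\lambda(u+e_i-e_i')\big).$$

A relation $\sum_i(a_iM_iu+b_iM_ie_i)=0$ therefore means that, for some scalar $c$,

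$$\sum_i\big(a_iu+b_ie_i-\lambda(a_i+b_i)(u+e_i-e_i')\big)=c\mathbf 1.$$

Coordinate $e_i'$ gives $\lambda(a_i+b_i)=c$. Coordinate $e_i$ then gives $b_i=2c$, and coordinate $u$ gives $c(N/\lambda-3N-1)=0$. Since $\lambda<1/4$, we get $c=0$, so all $a_i,b_i$ vanish.

We may thus prescribe a linear map freely on these vectors. Choose a matrix $Q$ with $QM_iD_i=B_i$ for every $i$.

**Step 4: The weights.** With $h_j=h_j^{(\ell-1)}$ as in (5), define

$$W^{(\ell)}=Q^\top+\frac1{\sqrt d}\sum_j(z_j-Q^\top h_j)\,e_j'^\top .$$

Since $e_j'^\top h_i=\sqrt d$ for $i=j$ and is zero otherwise, $W^{(\ell)}h_i=z_i$. By induction on $\ell$, the prescribed forward pass is the actual one. Moreover,

$$
\widetilde J_i^{(\ell)}=D_iM_iW^{(\ell)}
=B_i^\top+\frac1{\sqrt d}\sum_j\big(D_iM_iz_j-B_i^\top h_j\big)e_j'^\top
=B_i^\top+O(\zeta).
$$

The last equality uses $\|M_i\|_{\rm op}\le\varepsilon^{-1/2}$, $B_i^\top e_j'=0$ and (5). So Assumption 1 holds for small $\zeta$.

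**Step 5: The head.** Use $N+1$ classes, with head rows $w_j=\cos\alpha'\,e_j+\sin\alpha'\,u$ for $j\le N$ and $w_{N+1}=-\sum_{j\le N}w_j$. Give sample $i$ the label $i$.

By (5), the logits tend to zero as $\zeta\to0$. The rows sum to zero, so $\delta_i^{(L)}\to-w_i$. By (3),

$$\delta_i^{(\ell)}\to-\Big(\prod_{j>\ell}\cos\omega_j\Big)(\cos\varphi_\ell\,e_i+\sin\varphi_\ell\,u).$$

By Lemma A.1(iv), the limiting effective rank is at most $\Psi(\varphi_\ell)$ at layer $\ell$, and it exceeds $r$ at layer $L$. The inequalities in Step 1 are strict, so a small enough $\zeta$ proves (b). Summing over layers gives (4). ∎

### B.2 Proof of Theorem 3.2 (Sharp dependence on concentration)

**Part (a).** Applying Lemma 2.1 layer by layer gives $q(A_\ell)\le r^{-1/4}+\bar\rho(L-\ell)/L$. Assumption 2 gives

$$\|A_\ell-\bar J_\ell^\top A_L\|_F\le\tau_J\|A_L\|_F\le e^{\bar\rho}\tau_J\|\bar J_\ell^\top A_L\|_F .$$

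By Lemmas 2.1 and A.1(i), $q(A_\ell)\le e^{2\bar\rho}r^{-1/4}+e^{\bar\rho}\tau_J$. The two bounds together yield $q(A_\ell)\le e^{2\bar\rho}(r^{-1/4}+m_\ell)$.

**Part (b).**

**Step 1: Construction.** Let $N=r<2^n$, and index the $d=2^{n+2}$ coordinates by $\{\pm1\}^{n+2}$. Let $x_1,\dots,x_N$ be distinct nonconstant parity functions of the first $n$ bits. Let $\chi,\psi\in\{\pm1\}^d$ be the last two bits. Set

$$
\rho_\ell=\frac L2(m_{\ell-1}-m_\ell)\in[0,\bar\rho/2],\qquad
W^{(\ell)}=\zeta I+\frac{\sqrt\varepsilon\,\rho_\ell}{d}\,\chi\psi^\top .
$$

At every input, Lemma A.2 bounds the branch Jacobian by $\rho_\ell+\zeta/\sqrt\varepsilon$. Since $\frac1L\sum_\ell\rho_\ell\le\tau_J/2$,

$$\|J^{(L:\ell+1)}-I\|_{\rm op}\le\exp(\tau_J/2+\zeta/\sqrt\varepsilon)-1 .$$

As $e^{\tau_J/2}-1<\tau_J$, both assumptions hold everywhere for small $\zeta>0$.

**Step 2: Forward pass.** By induction, $h_i^{(\ell)}$ is a positive multiple of $x_i$ plus a multiple of $\mathbf 1$. Indeed, such a vector is orthogonal to $\psi$, so the next normalized pre-activation is $\kappa x_i$ with $0<\kappa=O(\zeta)$. Its ReLU is $\kappa(x_i+\mathbf 1)/2$.

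In particular $D_i=\operatorname{diag}((\mathbf 1+x_i)/2)$. As $\zeta\to0$, we have $M_i\to P/\sqrt\varepsilon$, and so

$$\widetilde J_i^{(\ell)\top}\to\rho_\ell\,\psi\chi^\top D_i/d .$$

**Step 3: Backward pass.** Use head rows $w_j=\chi\odot x_j$ for $j\le N$, where $\odot$ is the entrywise product, and $w_{N+1}=-\sum_{j\le N}w_j$. Give sample $i$ the label $i$. All logits vanish, so $\delta_i^{(L)}=-w_i$ and $\operatorname{erank}\Gamma^{(L)}=r$.

Orthogonality of parities gives $\chi^\top D_iw_i=d/2$ and $\chi^\top D_i\psi=0$. Hence

$$-\delta_i^{(\ell)}\to w_i+\Big(\frac1{2L}\sum_{j>\ell}\rho_j\Big)\psi=w_i+\frac{m_\ell}4\psi .$$

Up to scale, this is the family of Lemma A.1(iv) with $\sin^2\alpha=m_\ell^2/(16+m_\ell^2)\ge m_\ell^2/17$. Therefore

$$\lim_{\zeta\to0}q(A_\ell)\ge\max\{r^{-1/4},m_\ell/\sqrt{17}\}>(r^{-1/4}+m_\ell)/6 .$$

A small enough $\zeta$ completes the proof. ∎

### B.3 Proof of Theorem 4.1 (FFA capacity at arbitrary weights)

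Differentiating (2) gives

$$
\delta_i^{(\ell)}=-y_i\,p_i\,\nabla G(h_i^{(\ell)}),\qquad
p_i=\sigma\big(-y_i(G(h_i^{(\ell)})-\theta^{(\ell)})\big)>0 .
$$

The function $\log\sigma$ is 1-Lipschitz. So for $i,j$ in the same class, and for any threshold,

$$
p_i/p_j\le\exp\big|G(h_i^{(\ell)})-G(h_j^{(\ell)})\big| . \tag{6}
$$

**Part (a).** Put $t=\ell/L$, and let $H_\pm$ collect the layer-$\ell$ representations of the two classes. Lemma A.2 gives $\|H_\pm-X_\pm\|_F<t\|X_\pm\|_F$. By Lemma 2.1, $q(H_\pm)\le r^{-1/4}+t$.

All goodness values lie in $[\beta(1-t)^2,\beta(1+t)^2]$, so the ratios in (6) are at most $e^{4\beta t}$. Since $\nabla G(h)=2\beta h/d$, Lemma A.1(i) shows that the signals of each class have $q\le e^{4\beta t}(r^{-1/4}+t)$. Lemma A.1(ii) combines the classes and gives the layerwise bound.

The integrand defining $c_\beta(r)$ is nonincreasing and at most $r$. Comparing the sum over layers with the integral gives $\mathrm{ELC}\ge c_\beta(r)L-r$.

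Finally, suppose $r\ge r_0(\beta)$ and $L\ge r^{1/4}$. At least $Lr^{-1/4}/2$ layers have $t\le r^{-1/4}$. Each contributes at least $r/(16e)-1\ge r/50$.

**Part (b).** Let $d=N+1$, with coordinate vectors $u,e_1,\dots,e_N$. Take balanced labels and

$$x_i=\sqrt d(\cos\alpha\,e_i+\sin\alpha\,u),\qquad\sin\alpha=(r+1)^{-1/4}.$$

For large $N$, both classes have effective rank at least $r$ by Lemma A.1(iv).

Let $W^{(\ell)}=\Lambda uu^\top$ with $\Lambda>0$. Every branch outputs a positive multiple of $u$, so $u^\top h_i^{(\ell)}\ge\sqrt d\sin\alpha$ at all layers. As $\Lambda\to\infty$, the branch output therefore tends to $\sqrt{d-1}\,u$, uniformly in $\ell$ and $L$. Choose $N$ and $\Lambda$ so that its length is at least $(1-1/r)\sqrt d$.

The $e_i$ coordinate of $h_i^{(\ell)}$ stays below $\sqrt d$. Its $u$ coordinate is at least $\sqrt d\,b(\ell/L)$, where $b(t)=\sin\alpha+(1-1/r)t$. Lemma A.1(iii) gives $\operatorname{erank}\Gamma^{(\ell)}\le(1+b(\ell/L)^{-2})^2$. Thus

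$$
\mathrm{ELC}\le L\int_0^\infty\big(b(t)^{-4}+2b(t)^{-2}\big)dt
=\frac{L}{1-1/r}\Big(\frac{(r+1)^{3/4}}3+2(r+1)^{1/4}\Big).
$$

**Part (c).** Choose $t_0\in(0,1]$ so that the two pairs of gradients stay independent whenever $\|h_i-x_i\|\le t_0\sqrt d$ for all $i$. On this compact set, (6) is bounded by a constant $K$. After rescaling each class, its weights $p_i$ lie in $[1,K]$.

The effective rank of a class is continuous in $(h_i,p_i)_i$ and exceeds one on this compact set. It is therefore at least $1+c$, for some $c>0$ depending only on $G$ and the data. Lemmas A.2 and A.1(ii) give $\mathrm{ELC}\ge c\lfloor t_0L\rfloor$. ∎

### B.4 Proof of Theorem 4.2 (Matching bound near initialization)

We use two standard facts [15, Proposition 5.34 and Corollary 5.35]. A $K$-Lipschitz function of a standard Gaussian vector falls more than $t$ below its mean with probability at most $e^{-t^2/(2K^2)}$. Also, $\mathbb P(\|W_0^{(\ell)}\|_{\rm op}>3)\le2e^{-d/2}$.

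The vector $g=W_0^{(\ell)}x_i$ is standard Gaussian. The function $\|Pg\|_1$ is $\sqrt d$-Lipschitz, with mean $d\sqrt{2(1-1/d)/\pi}\ge d/\sqrt\pi$. A union bound shows that, with the stated probability,

$$\|W_0^{(\ell)}\|_{\rm op}\le3\quad\text{and}\quad\|PW_0^{(\ell)}x_i\|_1\ge d/2\qquad\text{for all }i,\ell .$$

Consider a layer $j$ with $j-1\le L/20$, and let $z=W^{(j)}h_i^{(j-1)}$. By Lemma A.2,

$$\|z-W_0^{(j)}x_i\|\le\Big(\frac{1.05}{20}+\frac3{20}\Big)\sqrt d\le\frac{\sqrt d}4 .$$

Thus $\|Pz\|_1\ge d/4$ and $s\le4$. Since $Pz$ sums to zero,

$$\mathbf 1^\top\phi(\hat z)=\frac{\|Pz\|_1}{2s}\ge\frac d{32}.$$

At least $\ell/20$ of the layers $j\le\ell$ are of this kind, and the others contribute nonnegatively. Hence $\mathbf 1^\top h_i^{(\ell)}\ge d\ell/(640L)$, while $\|h_i^{(\ell)}\|\le2\sqrt d$.

Each $\delta_i^{(\ell)}$ is a multiple of $h_i^{(\ell)}$. Lemma A.1(iii), with $u=\mathbf 1/\sqrt d$, gives the first claim with $C=1280$. With $n=\min\{N,d\}$,

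$$\mathrm{ELC}\le\int_0^\infty\min\{n,(CL/\ell)^4\}\,d\ell=\tfrac43CLn^{3/4}.\qquad∎$$

### B.5 Proof of Theorem 4.3 (Reversal)

Part (a) is Theorem 4.1(a) with $r=N/2$.

For (b) and (c), all limits are in probability as $d\to\infty$. For vectors, $o_P$ and $O_P$ refer to the Euclidean norm. Since $N$ is fixed, Steps 1–5 may treat one sample at a time, and we drop its index.

The signal $\delta^{(\ell)}$ is a nonzero multiple of the vector $b_\ell$ defined by

$$
b_{\ell-1}=b_\ell+\tfrac1LW^{(\ell)\top}v_\ell,\qquad v_\ell=M_\ell D_\ell b_\ell . \tag{7}
$$

The recursion starts from $b_L=h^{(L)}/\|h^{(L)}\|$ in case (b), and from $b_L=a$ in case (c). Since $\|W_0^{(\ell)}\|_{\rm op}=O_P(1)$, all $b_\ell$ and $v_\ell$ are $O_P(1)$. Steps 1–4 work at $W=W_0$.

**Step 1: Forward pass.** The pre-activations are $z_\ell=\|h^{(\ell-1)}\|\gamma_\ell/\sqrt d$, with independent $\gamma_\ell\sim\mathcal N(0,I)$. By induction and the law of large numbers, $\|h^{(\ell)}\|^2/d$ tends to a constant $\nu_\ell$, and

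$$
s_\ell^2\to\nu_{\ell-1}+\varepsilon,\qquad
\hat z_\ell=\lambda_\ell\gamma_\ell+o_P(\sqrt d),\qquad
h^{(\ell)}=x+\frac1L\sum_{j\le\ell}\lambda_j\phi(\gamma_j)+o_P(\sqrt d). \tag{8}
$$

Here $\lambda_\ell=(\nu_{\ell-1}/(\nu_{\ell-1}+\varepsilon))^{1/2}$. As $x$ is centered, $x^\top\phi(\gamma_j)/d\to0$. Therefore

$$\nu_\ell=1+\mathbb E\Big(\frac1L\sum_{j\le\ell}\lambda_j\phi(\gamma_{j,1})\Big)^2\in[1,3/2].$$

It also follows that $\operatorname{tr}D_\ell/d\to1/2$, and that $\mathbf 1^\top h^{(L)}/d$ has a limit of at least $(2\pi(1+\varepsilon))^{-1/2}$.

**Step 2: Conditioning on the forward pass.** Let $\mathcal F$ be generated by $\gamma_1,\dots,\gamma_L$. Write $h=h^{(\ell-1)}$, and let $\Pi_\ell$ project onto $h^\perp$. The forward pass sees $W_0^{(\ell)}$ only through $z_\ell$. We may therefore represent

$$W_0^{(\ell)}=z_\ell h^\top/\|h\|^2+\widetilde W_\ell\Pi_\ell,$$

where the $\widetilde W_\ell$ are independent copies of the initial matrices, independent also of $\mathcal F$ and $a$.

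The vectors $b_\ell$ and $v_\ell$ depend only on $\mathcal F$, $a$ and $(\widetilde W_j)_{j>\ell}$. Hence $\widetilde W_\ell^\top v_\ell=\|v_\ell\|g_\ell$, where $g_\ell\sim\mathcal N(0,I/d)$ is independent of all of these. In particular, $a,g_L,\dots,g_1$ are independent of each other and of $\mathcal F$, and $\Pi_\ell g_\ell=g_\ell+o_P(1)$.

Lemma A.2 gives $z_\ell^\top v_\ell=\varepsilon s_\ell^{-2}\phi(\hat z_\ell)^\top b_\ell$. So (7) becomes

$$
b_{\ell-1}=b_\ell+\frac{\varepsilon\,\phi(\hat z_\ell)^\top b_\ell}{L\,s_\ell^2\|h\|^2}\,h+\frac{\|v_\ell\|}{L}\,g_\ell+o_P(1). \tag{9}
$$

We call the second term on the right the *drift*.

**Step 3: The goodness head.** By Step 1, the drift has norm at most $\varepsilon\|b_\ell\|/L+o_P(1)$, and $\|v_\ell\|\le\|b_\ell\|+o_P(1)$. The vector $g_\ell$ has norm tending to one. Its inner products with $b_\ell$, $h/\|h\|$ and $u=\mathbf 1/\sqrt d$ tend to zero. Thus

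$$\|b_{\ell-1}\|^2\le\big((1+\varepsilon/L)^2+L^{-2}\big)\|b_\ell\|^2+o_P(1).$$

Since $(L-1)/L^2\le1/4$, every $\ell\in[L]$ satisfies

$$\|b_\ell\|^2\le e^{2\varepsilon+1/4}+o_P(1)\le1.32+o_P(1).$$

Step 1 gives $u^\top b_L\ge(3\pi(1+\varepsilon))^{-1/2}-o_P(1)\ge0.324-o_P(1)$. In the limit only the drifts change this inner product, by at most $1.15\varepsilon$ in total. So $u^\top b_\ell\ge0.31-o_P(1)$, and

$$
\big(\|b_\ell\|/|u^\top b_\ell|\big)^4\le189+o_P(1). \tag{10}
$$

**Step 4: The linear head.** We show by downward induction that

$$b_\ell=a+\sum_{j>\ell}\kappa_jg_j+o_P(1)$$

for deterministic $\kappa_j\ge0$. The main term has law $\mathcal N(0,S_\ell I/d)$, where $S_\ell=1+\sum_{j>\ell}\kappa_j^2$, and it is independent of $\mathcal F$.

Assume the claim at $\ell$. Then $w^\top b_\ell=o_P(\sqrt d)$ for every $\mathcal F$-measurable $w$ with $\|w\|\le\sqrt d$. Apply this to $w=D_\ell\mathbf 1$ and $w=\phi(\hat z_\ell)$. The drift is then $o_P(1)$, and $v_\ell=D_\ell b_\ell/s_\ell+o_P(1)$. Consequently

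$$
\|v_\ell\|^2\to\frac{S_\ell}{2(\nu_{\ell-1}+\varepsilon)} . \tag{11}
$$

By (9), the claim holds at $\ell-1$, with $\kappa_\ell^2\le S_\ell/(2L^2)$.

It follows that $S_\ell\le e^{(L-\ell)/(2L^2)}$, which is below $2$. Also $a^\top b_\ell\to1$ and $\|a\|\to1$. Therefore

$$
\Big(\frac{\|a\|\,\|b_\ell\|}{|a^\top b_\ell|}\Big)^4\to S_\ell^2\le e^{(L-\ell)/L^2}. \tag{12}
$$

**Step 5: Stability on $\mathcal B$.** All estimates in this step are uniform over $W\in\mathcal B$. Since LN and ReLU are Lipschitz, $h^{(\ell)}$, $z_\ell$ and $\hat z_\ell$ differ from their initial values by $o_P(\sqrt d)$. Hence $M_\ell$ changes by $o_P(1)$ in operator norm, and $b_L$ changes by $o_P(1)$.

Fix $\kappa>0$. A diagonal entry of $D_\ell$ can flip only if the corresponding entry of $\hat z_\ell$ starts in $[-\kappa,\kappa]$ or moves by more than $\kappa$. By (8), the fraction of such entries is at most $O(\kappa)+o_P(1)$. As $\kappa$ is arbitrary, the set $F$ of flipped entries has size $o_P(d)$.

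By (8) and (9), the initial $b_\ell$ equals $\bar b+o_P(1)$, where $\bar b$ is a combination of $a$, $x/\sqrt d$, the $g_j$ and the $\phi(\gamma_j)/\sqrt d$, with $O_P(1)$ coefficients. Thus $\sum_k\bar b_k^4=O_P(1/d)$. Cauchy–Schwarz gives

$$\sum_{k\in F}\bar b_k^2\le\Big(|F|\sum_k\bar b_k^4\Big)^{1/2}=o_P(1).$$

Downward induction in (7) now shows that every $v_\ell$ and $b_\ell$ changes by $o_P(1)$. So (10) and (12) hold uniformly on $\mathcal B$.

**Step 6: The capacity bounds.** The directions $u$ and $a/\|a\|$ are common to all samples, so Lemma A.1(iii) applies. With (10), it proves (b). With (12), and the inequality $e^t-1\le t/(1-t)$ for $0\le t<1$, it gives

$$
\sup_{\mathcal B}\mathrm{ELC(BP)}\le\sum_{k=0}^{L-1}\frac{k}{L^2-k}+o_P(1)
\le\frac{L(L-1)}{2(L^2-L+1)}+o_P(1).
$$

The last fraction is strictly below $1/2$.

**Step 7: Training.** Let $f_i=a^\top h_i^{(L)}$. BP computes $\nabla_{W^{(\ell)}}f_i=v_{\ell,i}h_i^{(\ell-1)\top}/L$. Let $\Phi(W)$ be the matrix with columns $\nabla_Wf_i/\sqrt d$. By Step 5, $\|\Phi(W)-\Phi(W_0)\|_F=o_P(1)$ uniformly on $\mathcal B$.

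Put $K=\Phi(W_0)^\top\Phi(W_0)$. The inputs are orthogonal, so layer one contributes the diagonal matrix with entries $\|v_{1,i}\|^2/L^2$. The other layers contribute positive semidefinite matrices. By (11), each layer adds less than $1/L^2$ to each diagonal entry in the limit. With probability tending to one, therefore,

$$\frac1{3L^2}I\preceq K\preceq NI .$$

Write $\eta=1/(4NL^2)$, and let $p_k=\nabla_f\mathcal L$ at step $k$, so that $\|p_k\|\le1$. The update is

$$W_{k+1}=W_k-\eta\,d^{-1/2}\,\Phi(W_k)p_k .$$

Inside $\mathcal B$, each step has length at most $2\eta\sqrt{N/d}$. By induction, all $T=\lceil d^{1/4}\rceil$ steps remain in $\mathcal B$ when $d$ is large.

For an absolutely continuous scalar function $w$, we have $(\phi\circ w)'=\phi'(w)w'$ almost everywhere. We may therefore integrate the BP gradient along each step, which lies in the convex set $\mathcal B$. This gives

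$$f(W_{k+1})-f(W_k)=-\eta(K+E_k)p_k,\qquad\max_{k<T}\|E_k\|_{\rm op}=o_P(1).$$

The loss is $1/(4N)$-smooth as a function of $f$. With probability tending to one, for all $k<T$,

$$
\mathcal L_{k+1}\le\mathcal L_k-\frac{\eta}{4L^2}\|p_k\|^2+\frac{\eta^2(2N)^2}{8N}\|p_k\|^2
=\mathcal L_k-\frac{\eta}{8L^2}\|p_k\|^2 .
$$

If $\mathcal L_k>\xi$, some sample has loss above $\xi$, and so $\|p_k\|\ge(1-e^{-\xi})/N$. Until it reaches $\xi$, the loss thus falls at every step by at least a positive constant independent of $d$. It never increases afterwards. Since $\mathcal L_0=O_P(1)$ and $T\to\infty$, we have $\mathcal L_T\le\xi$ with probability tending to one. ∎
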